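\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}

\begin{document}

\title{Graphon Particle Systems with Random Coefficients: A Short Proof of the Spatio-Temporal Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the well-posedness theorem and the law of large numbers of Chen, Li and Zong for graphon particle systems with time-varying random coefficients. The coefficients are Lipschitz in the states and continuous in time and labels. The initial states and exogenous processes have bounded second moments and satisfy quadratic continuity conditions. For any Borel graphon, one estimate gives existence, uniqueness and measurability in the label. For a continuous graphon, a second estimate treats space and time discretization together. It yields convergence of the empirical path measure in expected 1-Wasserstein distance, with no relation between the number of particles and the step size. The accompanying mean-square assertion of Chen, Li and Zong, for deterministic initial states and exogenous processes, is false if read literally with independent Brownian motions. We prove it, with a rate, when the processes being compared share their Brownian motion, and we compute the limit under the literal reading.
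\end{abstract}

\section{Introduction}

Large populations of oscillators, neurons or computing nodes are often modelled by diffusions in which each particle feels a weighted average of the others. With equal weights, the limit is a McKean--Vlasov equation, and convergence has a well-known short proof. One solves the limit equation by a contraction on path laws and then drives the finite and limiting particles by the same noise (\cite{Sznitman}). With unequal weights, the limit is a continuum of equations coupled through a graphon, that is, a symmetric Borel function $A:[0,1]^2\to[0,1]$. We show that the argument can remain almost as short when the weights are sampled from a continuous graphon, even with random coefficients and discrete time.

\subsection{Related Work}

Bayraktar, Chakraborty and Wu (\cite{BCW}) adapted the contraction and the coupling to graphon systems. A new issue there is that the law of a particle must be measurable in its label. They prove this by induction over Picard iterates, discretizing each iterate in time, and they prove continuity in the label separately. Recent work such as \cite{CDX} also relies on their well-posedness argument. Their law of large numbers allows graphs that converge in cut norm, for which they truncate and approximate the interaction. For Lipschitz data they obtain the mean-square rate $1/N$. Bayraktar and Wu (\cite{BW}) gave Euler estimates, uniform in the number of particles, for systems with additive noise.

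Other approaches use a Fubini extension (\cite{CDP,AACG}) or a uniformly distributed random label (\cite{LS,ACCS}). The random label gives a short fixed point argument, but it determines the laws only for almost every label, whereas the scheme below uses the particular labels $i/N$. The convergence theorem of \cite{ACCS} covers much more general networks, under boundedness and ellipticity conditions that are not assumed here. For deterministic dynamics, Kuehn and Xu (\cite{KX}) work with families of measures that are continuous in the label, under a continuity assumption on the network.

The results reproved here are those of Chen, Li and Zong (\cite{CLZ}). They extend both the two-level measurability argument and the truncation and polynomial approximation of \cite{BCW} to time-varying random coefficients, and they add a time discretization.

\subsection{Motivations and Models}

Fix $T>0$. The model of \cite{CLZ} is, for $p\in[0,1]$ and $t\in[0,T]$,
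\begin{align}\label{sys}
dz_p(t)={}&\Big[\int_0^1A(p,q)\int_{\R^n}F(t,p,q,x,z_p(t))\,\mu_{t,q}(dx)\,dq+G(t,p,\eta_p(t),z_p(t))\Big]dt\notag\\
&+H(t,p,\eta_p(t),z_p(t))\,dw_p(t),\qquad \mu_{t,q}=\LL(z_q(t)).
\end{align}
Here $F$ and $G$ take values in $\R^n$, and $H$ in $\R^{n\times n}$. On a probability space with an augmented filtration $(\mathcal F_t)$, each $w_p$ is an $n$-dimensional Brownian motion, each $\eta_p$ is a continuous adapted $\R^n$-valued process, and each $z_p(0)$ is $\mathcal F_0$-measurable. All the $z_p(0)$, $\eta_p$ and $w_p$ are mutually independent.

The motivating example is distributed stochastic gradient descent (SGD) for the cost $\int_0^1V(p,y)\,dp$. It corresponds to
\begin{equation}\label{sgd}
F=\alpha_1(t)(x-y),\qquad G=-\alpha_2(t)\nabla_yV(p,y),\qquad H=-\alpha_2(t)\Sigma,\qquad \eta_p=0,
\end{equation}
with scalar gains $\alpha_1,\alpha_2$ and a constant matrix $\Sigma$.

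\subsection{Contributions}

Our proof uses two Gr\"onwall estimates and two variance computations. The fixed point map and the synchronous couplings come from \cite{Sznitman,BCW}. The simplification comes from two observations.

First, measurability needs no argument of its own. We write the contraction estimate for two different labels. It then shows that the laws are continuous for the metric $|p-p'|+r_A(p,p')$, where
\[
r_A(p,p')=\int_0^1|A(p,q)-A(p',q)|\,dq
\]
is the neighborhood distance of Lov\'asz and Szegedy (\cite{LSz}). The open sets of this metric are Borel even if $A$ is discontinuous. Thus one inequality replaces the separate proofs of measurability, contraction and label continuity in \cite{BCW,CLZ}.

Second, the particles $z_{1/N},\dots,z_{N/N}$ of (\ref{sys}) themselves solve the $N$-particle equation, up to a small defect in the drift. A stability estimate for the Euler scheme therefore handles both discretizations at once. No truncation, polynomial approximation or cut norm is needed, because the sampled graphons converge uniformly.

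As a result, the law of large numbers holds with second moments in place of moments of order greater than two, and as a joint limit as well as an iterated one. One statement of \cite{CLZ} has to be qualified: its mean-square assertion requires a coupling of the noises. See Theorem~\ref{lln}(iii), Proposition~\ref{literal} and Remark~\ref{reading}.

Section II treats well-posedness, Section III the law of large numbers, and Section IV concludes. The proofs are in the two appendices.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\LL(X)$ for the law of $X$. Let $\CC=C([0,T];\R^n)$ and $\|x\|_{*,t}=\sup_{s\le t}|x(s)|$. The Wasserstein distance of order $a$ is $W_a$ on $\R^n$, and $W_{a,t}$ on $\CC$ with the cost $\|x-y\|_{*,t}^a$. The laws on $\CC$ with a finite second moment form $\mathcal P_2(\CC)$, with the metric $W_{2,T}$. A \emph{modulus} is a bounded nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ with $\theta(0)=\theta(0+)=0$. Constants $C$ depend only on $T$ and the data of (\ref{sys}). Any further dependence is shown by a subscript.

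\section{The Existence and Uniqueness}

In the following assumptions, $L$ is a constant and $\theta$ is a modulus.

\begin{assumption}\label{aA}
The graphon is continuous: $|A(p,q)-A(p',q')|\le\theta(|p-p'|+|q-q'|)$.
\end{assumption}

\begin{assumption}\label{aI}
For some $\upsilon\ge0$, both $\sup_pE|z_p(0)|^{2+\upsilon}$ and $\sup_{p,t}E|\eta_p(t)|^{2+\upsilon}$ are finite. For all $p,p',t,t'$,
\begin{gather*}
W_2(\LL(z_p(0)),\LL(z_{p'}(0)))\le\theta(|p-p'|),\qquad
W_{2,T}(\LL(\eta_p),\LL(\eta_{p'}))\le\theta(|p-p'|),\\
\|\eta_p(t)-\eta_p(t')\|_2\le\theta(|t-t'|).
\end{gather*}
\end{assumption}

\begin{assumption}\label{aC}
Regard $G$ and $H$ as functions of $(t,p,q,x,y)$ that do not depend on $q$. Each $\phi\in\{F,G,H\}$ satisfies $|\phi(t,p,q,x,y)|\le L(1+|x|+|y|)$ and
\begin{align}\label{lip}
|\phi(t,p,q,x,y)-\phi(t',p',q',x',y')|\le{}&L(|x-x'|+|y-y'|)\notag\\
&+\theta(|t-t'|+|p-p'|+|q-q'|)(1+|x|+|y|).
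\end{align}
\end{assumption}

\begin{remark}
The hypotheses of \cite{CLZ} imply these, with $\upsilon=\min\{\upsilon_0,\upsilon_1\}$ in the notation used there. They are stated in $\epsilon$--$\delta$ form. For each such condition, take the supremum of the relevant increments over parameters at distance at most $r$, after dividing by $1+|x|+|y|$ in the case of $F,G,H$. This function of $r$ tends to zero with $r$, and it is bounded by the triangle inequality. The sum of these finitely many moduli serves as $\theta$.
\end{remark}

Let $\MM$ be the set of Borel maps $\nu:[0,1]\to\mathcal P_2(\CC)$ with $\sup_p\int\|x\|_{*,T}^2\,\nu_p(dx)<\infty$. A \emph{solution} of (\ref{sys}) is a family of continuous adapted processes whose laws $\mu_p=\LL(z_p)$ form an element $\mu$ of $\MM$ and which satisfies (\ref{sys}) for every $p$.

\begin{theorem}\label{exist}
Under Assumptions \ref{aI} and \ref{aC}, for any Borel graphon $A$, the system (\ref{sys}) has a unique solution. The processes $z_p$ are independent, and $\sup_pE\|z_p\|_{*,T}^{2+\upsilon}<\infty$.
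\end{theorem}

Put $\rho(p,p')=\theta(|p-p'|)+r_A(p,p')$. Under Assumption \ref{aA}, $\rho(p,p')\le2\theta(|p-p'|)$.

\begin{lemma}\label{cont}
Under Assumptions \ref{aI} and \ref{aC}, $W_{2,T}(\mu_p,\mu_{p'})\le C\rho(p,p')$ for all $p,p'$.
\end{lemma}

The theorem and the lemma are proved together in Appendix A.

\section{Spatio-Temporal Approximation and Law of Large Numbers}

\subsection{Approximation of the Graphon Particle System}

Let $p_i=i/N$ and $I_i=((i-1)/N,i/N]$ for $1\le i\le N$. For $y=(y_1,\dots,y_N)\in(\R^n)^N$, put
\begin{align*}
B_i(t,y)&=G(t,p_i,\eta_{p_i}(t),y_i)+\frac1N\sum_{j=1}^NA(p_i,p_j)F(t,p_i,p_j,y_j,y_i),\\
S_i(t,y)&=H(t,p_i,\eta_{p_i}(t),y_i).
\end{align*}
Let $h=T/k$ and $\tau(t)=h\lfloor t/h\rfloor$. The discrete-time system of \cite{CLZ}, in its continuous interpolation, is
\begin{equation}\label{euler}
dz_i^{N,k}(t)=B_i\big(\tau(t),z^{N,k}(\tau(t))\big)dt+S_i\big(\tau(t),z^{N,k}(\tau(t))\big)dw_{p_i}(t),\quad z_i^{N,k}(0)=z_{p_i}(0).
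\end{equation}
We compare it with continuous adapted solutions $X=(X_1,\dots,X_N)$ of
\begin{equation}\label{defect}
dX_i(t)=[B_i(t,X(t))+R_i(t)]\,dt+S_i(t,X(t))\,dw_{p_i}(t),\qquad X_i(0)=z_{p_i}(0),
\end{equation}
where the defects $R_i$ are progressively measurable. For $R=0$, this is the continuous-time $N$-particle system. The next two lemmas follow the usual division into stability and consistency.

\begin{lemma}\label{stab}
Let Assumptions \ref{aI} and \ref{aC} hold. Suppose that $X$ satisfies (\ref{defect}), with $E\|X_i\|_{*,T}^2\le M$ and $\|R_i(t)\|_2\le r$ for all $i,t$. Then
\[
\max_iE\|z_i^{N,k}-X_i\|_{*,T}^2\le C_M\big(r^2+h+\theta(h)^2\big).
\]
\end{lemma}

\begin{lemma}\label{cons}
Under Assumptions \ref{aA}--\ref{aC}, the processes $X_i=z_{p_i}$ satisfy (\ref{defect}) with $\|R_i(t)\|_2\le C\big(N^{-1/2}+\theta(1/N)\big)$ for all $i,t$.
\end{lemma}

For $p\in I_i$, put $\hat z_p^{N,k}=z_i^{N,k}$, and let $\tilde z_p^N$ solve the $p$-th equation of (\ref{sys}) with the same $\mu$, $z_p(0)$ and $\eta_p$, but with $w_{p_i}$ in place of $w_p$. Its law is still $\mu_p$ (Appendix A). Thus $\tilde z^N$ is the graphon particle system driven by one Brownian motion per cell. Finally, put
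\[
\varepsilon_{N,k}=\frac1N+\frac1k+\theta(1/N)^2+\theta(T/k)^2 .
\]

\begin{theorem}\label{lln}
Let Assumptions \ref{aA}--\ref{aC} hold, with any $\upsilon\ge0$.

(i) For all $N,k\ge1$, $\ \max_iE\|z_i^{N,k}-z_{i/N}\|_{*,T}^2\le C\varepsilon_{N,k}$.

(ii) As $\min\{N,k\}\to\infty$,
\begin{equation}\label{w1}
E\Big[W_{1,T}\Big(\frac1N\sum_{i=1}^N\delta_{z_i^{N,k}},\int_0^1\mu_p\,dp\Big)\Big]\longrightarrow0.
\end{equation}

(iii) If all $z_p(0)$ and $\eta_p$ are deterministic, then
\begin{equation}\label{ms}
\int_0^1E\|\hat z_p^{N,k}-\tilde z_p^N\|_{*,T}^2\,dp\le C\varepsilon_{N,k}.
\end{equation}

In (ii) and (iii), the iterated limit $\lim_{N\to\infty}\lim_{k\to\infty}$ of the left side also exists and equals zero.
\end{theorem}

In \cite{CLZ}, the mean-square assertion is written with $z_p$ in place of $\tilde z_p^N$. The next result gives the limit of that expression.

\begin{proposition}\label{literal}
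Under Assumptions \ref{aA}--\ref{aC}, in both the joint and the iterated limit,
\begin{equation}\label{lit}
\int_0^1E\|\hat z_p^{N,k}-z_p\|_{*,T}^2\,dp\longrightarrow\int_0^1\!\!\iint\|x-y\|_{*,T}^2\,\mu_p(dx)\,\mu_p(dy)\,dp .
\end{equation}
This limit is zero if and only if $z_p$ is deterministic for almost every $p$.
\end{proposition}

Appendix B proves these four statements.

\begin{remark}\label{reading}
Take $F=G=0$, let $H$ be the identity, and let $z_p(0)=0$ and $\eta_p=0$. Then $z_p=w_p$, and the limit in (\ref{lit}) is at least $2nT$. So the literal mean-square assertion is false.

Giving all labels a single Brownian motion $w$ does not repair it. In the same example with $A=1$ and $F=x-y$, one would get $z_i^{N,k}=w$, whereas $dz_p=-z_p\,dt+dw$.

The proof in \cite{CLZ} estimates the stochastic integrals of particle $i$ and of a label $p\in I_i$ as if they had the same integrator. This is the coupling in (\ref{ms}), which we therefore take to be the intended statement. The assertion (\ref{w1}) needs no such qualification.
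\end{remark}

\begin{remark}
If $\theta(r)\le C\sqrt r$, then $\varepsilon_{N,k}\le C(1/N+1/k)$. This gives a mean-square rate of the kind left open in \cite{CLZ}. Its order in $N$ is that of \cite[Theorem 3.2]{BCW}.
\end{remark}

\subsection{Approximation of the SGD Algorithm}

With the coefficients (\ref{sgd}), the scheme (\ref{euler}) at the grid times is distributed SGD on $N$ nodes, with step size $T/k$ and Gaussian gradient noise.

\begin{corollary}
Let Assumptions \ref{aA} and \ref{aI} hold, and let $\alpha_1,\alpha_2$ be continuous. Suppose that $|\nabla_yV(p,y)|\le L(1+|y|)$ and
\[
|\nabla_yV(p,y)-\nabla_yV(p',y')|\le L|y-y'|+\theta(|p-p'|)(1+|y|).
\]
Then Theorems \ref{exist} and \ref{lln} apply to (\ref{sgd}), after enlarging $L$ and $\theta$.
\end{corollary}

\begin{proof}
The gains are bounded and uniformly continuous on $[0,T]$, so Assumption \ref{aC} holds.
\end{proof}

\section{Conclusions}

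Under Assumptions \ref{aI} and \ref{aC}, a comparison of two labels gives well-posedness for every Borel graphon. For a continuous graphon, a stability estimate for the Euler scheme then gives the law of large numbers in space and time. The argument uses the fact that the weights are the samples $A(i/N,j/N)$. It does not address networks that converge only in cut norm, as in \cite{BCW,ACCS}.

\appendices

\section{}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use three standard facts.

(S1) If $dX=\beta\,dt+\sigma\,dw$, then the Cauchy--Schwarz and Doob inequalities give
\[
E\|X\|_{*,t}^2\le3E|X(0)|^2+(3T+12)\int_0^tE\big(|\beta(s)|^2+|\sigma(s)|^2\big)ds.
\]

(S2) It\^o's existence theorem (\cite[Section 2.5]{Krylov}). Let $\beta(t,y)$ and $\sigma(t,y)$ be progressively measurable, and Lipschitz in $y$ with a deterministic constant. Let $\xi$ be $\mathcal F_0$-measurable, let $a\ge2$, and suppose that
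\[
K=E|\xi|^a+E\int_0^T\big(|\beta(t,0)|^a+|\sigma(t,0)|^a\big)dt<\infty.
\]
Then $dX=\beta(t,X)dt+\sigma(t,X)dw$, $X(0)=\xi$, has a unique continuous adapted solution. The Picard iterates converge to it uniformly in probability. Moreover, $E\|X\|_{*,T}^a\le cK$, where $c$ depends only on $a$, $T$, the dimension and the Lipschitz constant.

(S3) Optimal couplings exist on Polish spaces, and $\mathcal P_2(\CC)$ is complete. For laws with finite first moments, $W_{1,T}(\alpha,\alpha')$ is the supremum of $\int f\,d(\alpha-\alpha')$ over 1-Lipschitz functions $f$ with $f(0)=0$ (\cite[Chapters 4--6]{Villani}).

\medskip
For $\nu,\nu'\in\MM$, put $D_t(\nu,\nu')=\sup_qW_{2,t}(\nu_q,\nu'_q)$, which is nondecreasing in $t$. The space $(\MM,D_T)$ is complete, by (S3) and because limits of Borel maps are Borel. Define
\[
f^\nu(t,p,q,y)=\int_\CC F(t,p,q,x(t),y)\,\nu_q(dx),\qquad b^\nu(t,p,y)=\int_0^1A(p,q)f^\nu(t,p,q,y)\,dq.
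\]
Both functions are bounded by $C_\nu(1+|y|)$, and both are continuous in $(t,y)$ by dominated convergence. Integrating (\ref{lip}) against couplings of $\nu_q$ and $\nu'_{q'}$ gives
\begin{align}\label{fest}
|f^\nu(t,p,q,y)-f^{\nu'}(t,p',q',y')|\le{}&L|y-y'|+LW_{2,t}(\nu_q,\nu'_{q'})\notag\\
&+C_\nu\,\theta(|p-p'|+|q-q'|)(1+|y|).
\end{align}
Taking $q'=q$ and using $0\le A\le1$, we get
\begin{equation}\label{best}
|b^\nu(t,p,y)-b^{\nu'}(t,p',y')|\le L|y-y'|+LD_t(\nu,\nu')+C_\nu\,\rho(p,p')(1+|y|).
\end{equation}

An \emph{input for the label $p$} is a triple $(\xi,\eta,w)$ with the law of $(z_p(0),\eta_p,w_p)$, on a filtered space where $\xi$ is $\mathcal F_0$-measurable, $\eta$ is adapted and $w$ is a Brownian motion. For such an input, (S2) shows that
\begin{equation}\label{frozen}
dX=[b^\nu(t,p,X)+G(t,p,\eta,X)]\,dt+H(t,p,\eta,X)\,dw,\qquad X(0)=\xi,
\end{equation}
has a unique solution, and that
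\begin{equation}\label{mom}
E\|X\|_{*,T}^{2+\upsilon}\le C_\nu .
\end{equation}
The integrands are continuous, so each Picard iterate is a limit in probability of Riemann sums built from $(\xi,\eta,w)$ and the previous iterate. Hence $X$ is almost surely a measurable function of its input, and its law is the same for all inputs for $p$. Denote this law by $\Phi(\nu)_p$.

\begin{lemma}\label{two}
Let $X$ and $X'$ solve (\ref{frozen}) for $(\nu,p)$ and $(\nu',p')$, with inputs $(\xi,\eta,w)$ and $(\xi',\eta',w)$ on one filtered space. Suppose that $\|\xi-\xi'\|_2$ and $\sup_t\|\eta(t)-\eta'(t)\|_2$ are at most $\theta(|p-p'|)$. Then
\[
E\|X-X'\|_{*,t}^2\le C\int_0^tD_s(\nu,\nu')^2\,ds+C_\nu\,\rho(p,p')^2 .
\]
\end{lemma}

\begin{proof}
By (\ref{lip}) and (\ref{best}), the differences of the drifts and of the diffusion coefficients at time $s$ are each at most
\[
2L|X(s)-X'(s)|+LD_s(\nu,\nu')+L|\eta(s)-\eta'(s)|+C_\nu\,\rho(p,p')\big(1+|\eta(s)|+|X(s)|\big).
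\]
The last two terms have $L^2$ norm at most $C_\nu\rho(p,p')$, by the hypothesis, Assumption \ref{aI} and (\ref{mom}). Apply (S1) and Gr\"onwall's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist} and Lemma \ref{cont}]
Fix $p,p'$. Take an optimal coupling $(\xi,\xi')$ of the two initial laws, an optimal coupling $(\eta,\eta')$ of $\LL(\eta_p)$ and $\LL(\eta_{p'})$, and a Brownian motion $w$, the three being independent. In the filtration that they generate, Lemma \ref{two} applies and gives
\begin{equation}\label{key}
W_{2,t}\big(\Phi(\nu)_p,\Phi(\nu')_{p'}\big)^2\le C\int_0^tD_s(\nu,\nu')^2\,ds+C_\nu\,\rho(p,p')^2 .
\end{equation}
We use this inequality three times.

\emph{Take $\nu'=\nu$.} Then $p\mapsto\Phi(\nu)_p$ is continuous for the metric $d(p,p')=|p-p'|+r_A(p,p')$. This metric is separable, since $p\mapsto(p,A(p,\cdot))$ is an isometry into $\R\times L^1[0,1]$. Its balls are Borel subsets of $[0,1]$ by Fubini's theorem. Every $d$-open set is therefore a countable union of Borel sets, so $\Phi(\nu)$ is Borel. Together with (\ref{mom}), this shows that $\Phi$ maps $\MM$ into itself.

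\emph{Take $p'=p$.} The last term of (\ref{key}) vanishes. Taking the supremum over $p$ and iterating gives
\[
D_T(\Phi^m\nu,\Phi^m\nu')^2\le\frac{(CT)^m}{m!}\,D_T(\nu,\nu')^2 .
\]
So $\Phi$ has a unique fixed point $\mu\in\MM$. Solving (\ref{frozen}) with $\nu=\mu$ and the given inputs $(z_p(0),\eta_p,w_p)$ produces a solution of (\ref{sys}). It satisfies (\ref{mom}), and its components are independent because their inputs are. The laws of any other solution also form a fixed point of $\Phi$, so they equal $\mu$. Uniqueness in (S2) then identifies the processes, almost surely for each $p$.

\emph{Take $\nu=\nu'=\mu$.} Then (\ref{key}) with $t=T$ is Lemma \ref{cont}.
\end{proof}

\section{}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{stab}]
Write $Y=z^{N,k}$, $\gamma=r+\sqrt h+\theta(h)$ and $e(t)=\max_iE\|Y_i-X_i\|_{*,t}^2$. Linear growth and induction over the $k$ steps show that $e(T)<\infty$.

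Linear growth also bounds $B_j(t,X(t))$ and $S_j(t,X(t))$ in $L^2$ by $C_M$. Fix $s$ and write $\tau=\tau(s)$. Then $\|X_j(s)-X_j(\tau)\|_2\le h(C_M+r)+C_M\sqrt h$, and hence
\[
\max_j\|Y_j(\tau)-X_j(s)\|_2\le e(s)^{1/2}+C_M\gamma .
\]
Now apply (\ref{lip}), with the growth factor evaluated at $X(s)$ and $\eta_{p_i}(s)$. Since $0\le A\le1$ and $\|\eta_{p_i}(s)-\eta_{p_i}(\tau)\|_2\le\theta(h)$,
\begin{align*}
&\|B_i(\tau,Y(\tau))-B_i(s,X(s))\|_2+\|S_i(\tau,Y(\tau))-S_i(s,X(s))\|_2\\
&\qquad\le4L\max_j\|Y_j(\tau)-X_j(s)\|_2+C_M\theta(h)\le4Le(s)^{1/2}+C_M\gamma .
\end{align*}
As $\|R_i(s)\|_2\le\gamma$, (S1) gives $e(t)\le C\int_0^te(s)\,ds+C_M\gamma^2$. Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cons}]
Fix $i$ and $t$, and put
\[
g(q)=A(p_i,q)f^\mu(t,p_i,q,z_{p_i}(t)),\qquad
\Delta_j=g(p_j)-A(p_i,p_j)F(t,p_i,p_j,z_{p_j}(t),z_{p_i}(t)).
\]
Comparing (\ref{sys}) with (\ref{defect}), we find
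\[
R_i(t)=\sum_{j=1}^N\int_{I_j}\big(g(q)-g(p_j)\big)dq+\frac1N\sum_{j=1}^N\Delta_j .
\]
For $q\in I_j$, Assumption \ref{aA}, (\ref{fest}) and Lemma \ref{cont} give $|g(q)-g(p_j)|\le C\theta(1/N)(1+|z_{p_i}(t)|)$. So the first sum has $L^2$ norm at most $C\theta(1/N)$.

By linear growth, $\|\Delta_j\|_2\le C$ for all $j$. Conditionally on $z_{p_i}$, the variables $\Delta_j$ with $j\ne i$ are independent and centered, so they are orthogonal in $L^2$. Thus $\|\sum_j\Delta_j\|_2\le C(\sqrt{N-1}+1)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lln}]
(i) Apply Lemma \ref{stab} to $X_i=z_{p_i}$, with $M$ from Theorem \ref{exist} and $r$ from Lemma \ref{cons}.

(ii) Put $m_N=\frac1N\sum_i\delta_{z_{p_i}}$, $\bar\mu_N=\frac1N\sum_i\mu_{p_i}$ and $\bar\mu=\int_0^1\mu_p\,dp$. By the duality in (S3), part (i) and Lemma \ref{cont},
\begin{equation}\label{ends}
E\,W_{1,T}\Big(\frac1N\sum_i\delta_{z_i^{N,k}},m_N\Big)\le C\varepsilon_{N,k}^{1/2},\qquad W_{1,T}(\bar\mu_N,\bar\mu)\le C\theta(1/N).
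\end{equation}
It remains to show that $E\,W_{1,T}(m_N,\bar\mu_N)\to0$. We use the classical finite partition argument (cf.\ \cite{Dudley}).

Let $(x_l)$ be a dense sequence in $\CC$. Fix $J$ and put $u_J(x)=\min_{l\le J}\|x-x_l\|_{*,T}$. Partition $\CC$ into Borel sets $U_1,\dots,U_J$ according to the first index that attains this minimum. If $f$ is 1-Lipschitz and $f(0)=0$, then $|f-f(x_l)|\le u_J$ on $U_l$, and $|f(x_l)|\le\|x_l\|_{*,T}$. Hence
\[
W_{1,T}(m_N,\bar\mu_N)\le\int u_J\,d(m_N+\bar\mu_N)+\sum_{l\le J}\|x_l\|_{*,T}\,|m_N(U_l)-\bar\mu_N(U_l)| .
\]
The random measure $m_N$ has mean $\bar\mu_N$, and by independence each $m_N(U_l)$ has variance at most $1/N$. Since $u_J$ is 1-Lipschitz, (\ref{ends}) gives
\[
\limsup_{N\to\infty}E\,W_{1,T}(m_N,\bar\mu_N)\le2\int u_J\,d\bar\mu .
\]
The right side tends to zero as $J\to\infty$, by dominated convergence.

(iii) For deterministic data, Assumption \ref{aI} bounds $|z_p(0)-z_{p'}(0)|$ and $\|\eta_p-\eta_{p'}\|_{*,T}$ by $\theta(|p-p'|)$. Lemma \ref{two} with $\nu=\nu'=\mu$ therefore gives
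\[
E\|\tilde z_p^N-\tilde z_{p'}^N\|_{*,T}^2\le C\theta(|p-p'|)^2,\qquad p,p'\in I_i .
\]
In particular, the integrand in (\ref{ms}) is continuous on each $I_i$. Take $p'=p_i$, note that $\tilde z_{p_i}^N=z_{p_i}$, and use (i).

For the iterated limits, fix $N$. By (S2), equation (\ref{defect}) with $R=0$ has a square-integrable solution $z^N$. Lemma \ref{stab} with $r=0$ shows that $E\|z_i^{N,k}-z_i^N\|_{*,T}^2\to0$ as $k\to\infty$. By the triangle inequality, the left sides of (\ref{w1}) and (\ref{ms}) converge as $k\to\infty$. The iterated limits therefore exist and equal the joint limits.
\end{proof}

\begin{proof}[Proof of Proposition \ref{literal}]
Put $Q(\alpha,\alpha')=\big(\iint\|x-y\|_{*,T}^2\,\alpha(dx)\,\alpha'(dy)\big)^{1/2}$. By Minkowski's inequality, $Q$ is 1-Lipschitz in each argument for $W_{2,T}$.

For $p\in I_i\setminus\{p_i\}$, the processes $z_i^{N,k}$ and $z_p$ are independent. The integrand on the left of (\ref{lit}) is then $Q(\LL(z_i^{N,k}),\mu_p)^2$, which is continuous in $p$. Theorem \ref{lln}(i) and Lemma \ref{cont} give
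\[
\big|Q(\LL(z_i^{N,k}),\mu_p)-Q(\mu_p,\mu_p)\big|\le W_{2,T}(\LL(z_i^{N,k}),\mu_p)\le C\varepsilon_{N,k}^{1/2}.
\]
Since $Q(\mu_p,\mu_p)$ is bounded in $p$, the joint limit follows. The inner limit in $k$ exists because $z^{N,k}\to z^N$, as above. Finally, $Q(\mu_p,\mu_p)=0$ exactly when $\mu_p$ is a Dirac measure.
\end{proof}

\end{document}
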